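# Selecting Among the Parallel Equilibria of Competing Viruses by Moving the Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Homogeneous SIS viruses that share a static network and have equal reproduction numbers admit a simplex of parallel equilibria, one for each way of dividing the epidemic among them. We ask what happens to this division when the network varies in time. We treat undirected networks and any number of viruses with distinct healing rates, started at a parallel equilibrium. Under slow variation, the shares are given by an explicit formula in one geometric phase. If the phase of a repeated cycle is nonzero, its sign decides whether the fastest or the slowest virus wins. Sufficiently small zero-mean oscillations that break the regularity of a regular network always select the fastest virus. On an irregular, non-bipartite network, they can hold all the viruses in a locally exponentially stable periodic state, arbitrarily close to any prescribed shares. Two agents suffice for any number of viruses.

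## I. Introduction

When two homogeneous susceptible-infected-susceptible (SIS) viruses compete on one static graph, the virus with the larger ratio of infection rate to healing rate excludes the other [2], [3]. Paré, Liu, Beck, Nedić, and Başar [1] consider a tie among $m$ viruses. Their Theorem 8 shows that the coexisting equilibria are then *parallel*: all viruses have the same profile over the agents and differ only in their shares. They also simulate viruses on a shared moving network. These two parts of [1] suggest a question. If the network moves and returns to where it began, do the shares return too, and if not, which shares can its motion select?

Continua of equilibria on static networks are analyzed in [4], [5], while the time-varying results in [1], [6] concern eradication. Ties between fast and slow strains can be broken by demographic noise [7]. Related effects have been observed in simulations with mobile hosts [8] and temporal networks [9], and selection gradients for structured populations in periodic environments are derived in [10]. Seasons are known to permit coexistence when competitors respond to them differently [11]–[13]. Here every virus is subject to the same contact matrix, and all of them are tied on every snapshot.

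In this paper we prove three results for undirected networks.

1. Slow motion acts on the shares through a single number $\Omega$ that depends only on the path of the network. When $\Omega\neq0$, reversing a cycle changes the winner (Theorem 1).
2. Small oscillations that break the regularity of a regular network select the fastest virus (Theorem 2).
3. Small oscillations of an irregular, non-bipartite network can locally stabilize an open dense set of share vectors (Theorem 3).

To our knowledge, stable coexistence of arbitrarily many homogeneous viruses on a shared network of fixed size has not been established before. The number $\Omega$ is a geometric phase in the sense of [14], [15]. Stabilization by zero-mean oscillations, without feedback, is the idea of vibrational control [16].

Section II gives the model. Section III treats static and slowly varying graphs, Section IV treats small oscillations, and Section V designs oscillations for prescribed shares. Section VI concludes.

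### A. Notation

Let $[m]=\{1,\dots,m\}$, and let $\Delta$ be the simplex of probability vectors in $\mathbb R^m$. The all-ones vector is $\mathbf 1$, and $e_j$ is the $j$th coordinate vector. We write $u\gg0$ if all entries of $u$ are positive. For a state vector such as $x$, the capital letter $X$ denotes $\operatorname{diag}(x)$.

## II. The Model

There are $n$ agents and $m\ge2$ viruses. Virus $k$ has infection rate $\beta_k>0$ and healing rate $\delta_k>0$, and its vector of infection probabilities obeys

$$\dot p^k=\beta_k(I-P)A(t)p^k-\delta_kp^k,\qquad P=\operatorname{diag}(p^1+\dots+p^m).\tag{1}$$

As in [1, Theorem 8], the ratios $\beta_k/\delta_k$ are equal. Absorbing their common value into $A$ gives

$$\tau_k\dot p^k=\big[(I-P)A(t)-I\big]p^k,\qquad \tau_k=1/\delta_k.\tag{2}$$

We assume throughout that $\delta_1>\dots>\delta_m$. Thus virus $1$ is the *fastest* and virus $m$ is the *slowest*.

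A matrix $A$ is *admissible* if it is symmetric, non-negative, and irreducible, with spectral radius greater than one. Its graph may have self-arcs, which count as odd cycles. We call $A$ *regular* if its row sums are equal, and *irregular* otherwise.

For admissible $A$, the equation $(I-X)Ax=x$ has a unique nonzero solution in $[0,1]^n$, and this solution lies in $(0,1)^n$ [17]. The parallel equilibria are

$$p^k=\alpha_kx,\qquad \alpha\in\Delta .$$

Define

$$\lambda_i=\frac{x_i}{1-x_i},\qquad \Lambda=\operatorname{diag}(\lambda)=\operatorname{diag}(Ax),\qquad L=I-(I-X)A,$$

and

$$\langle u,v\rangle=\frac1Z\sum_i\frac{u_iv_i}{1-x_i},\qquad Z=\sum_i\lambda_ix_i .$$

Then $\langle x,x\rangle=1$. We extend this form bilinearly to complex vectors. Since $Ax=\lambda$,

$$\langle Xf,LXg\rangle=\frac1{2Z}\sum_{i,j}A_{ij}x_ix_j(f_i-f_j)(g_i-g_j).\tag{3}$$

Hence $L$ is self-adjoint and positive semidefinite, with kernel spanned by $x$. The single-virus Jacobian $-(L+\Lambda)$ is therefore invertible, so $x$ depends smoothly on $A$. Note that $A$ is regular if and only if $x$ is a multiple of $\mathbf 1$, that is, if and only if $\Lambda$ is a multiple of $I$.

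## III. Stability Analysis of the Parallel Equilibria

### A. Static Graph Structure

We first separate the shares from the profiles by writing

$$a_k=\langle x,p^k\rangle,\qquad r=\sum_ka_k,\qquad \alpha_k=a_k/r,\qquad p^k=\alpha_k(x+v^k).$$

Since $\langle x,v^k\rangle=r-1$ for every $k$, the vector $v$ belongs to

$$V=\{v\in\mathbb R^{nm}:\langle x,v^1\rangle=\dots=\langle x,v^m\rangle\}.$$

Put $f^k=\delta_k[(I-P)A(t)-I](x+v^k)$ and $\gamma_k=\langle x,f^k-\sum_l\alpha_lf^l\rangle/r$. Then (2) becomes

$$\dot\alpha_k=\gamma_k\alpha_k,\qquad \dot v^k=f^k-\gamma_k(x+v^k).\tag{4}$$

These equations are smooth near $\Delta\times\{0\}$, including the boundary of $\Delta$, and they keep $\alpha$ in $\Delta$.

Define the operator $J_\alpha$ on $\mathbb R^{nm}$ and a subspace of its kernel by

$$(J_\alpha u)^k=\delta_k\Big(Lu^k+\Lambda\sum_l\alpha_lu^l\Big),\qquad N_\alpha=\Big\{(c_kx)_k:\sum_k\alpha_kc_k=0\Big\}.$$

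Let $\Pi_\alpha$ be the projection onto $V$ along $N_\alpha$. When $A(t)\equiv A$, the second equation in (4) has linearization $\dot v=-\Pi_\alpha J_\alpha v$.

**Lemma 1.** *For every $\alpha\in\Delta$, zero is an eigenvalue of $J_\alpha$ of algebraic multiplicity $m-1$, and all other eigenvalues are real and positive. Consequently, $-\Pi_\alpha J_\alpha$ is Hurwitz on $V$.*

*Proof.* List first the $m'$ viruses with $\alpha_k>0$. Then $J_\alpha$ is block triangular. Each remaining virus contributes the diagonal block $\delta_kL$, which has a simple zero eigenvalue and otherwise positive eigenvalues.

The leading block is self-adjoint for the inner product $\sum_k\alpha_k\tau_k\langle u^k,\tilde u^k\rangle$. Its quadratic form is

$$\sum_k\alpha_k\langle u^k,Lu^k\rangle+\langle z,\Lambda z\rangle,\qquad z=\sum_k\alpha_ku^k.$$

This is non-negative. It vanishes exactly when $u^k=c_kx$ and $z=0$, which defines a subspace of dimension $m'-1$. The multiplicity of zero is thus $m-1=\dim N_\alpha$. Finally, $\Pi_\alpha J_\alpha|_V$ represents the map induced by $J_\alpha$ on $\mathbb R^{nm}/N_\alpha$. ∎

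### B. Slowly Varying Graph Structure

Let $\mathcal A(s)$ be a smooth path of admissible matrices, either defined on $[0,1]$ or $1$-periodic. Let $x(s)$ be its endemic profile.

**Lemma 2.** *Suppose that $A(t)=\mathcal A(\varepsilon t)$, with coordinates taken relative to $x(\varepsilon t)$, or that $A(t)=A+\varepsilon H(t)$ with $H$ continuous and bounded, with coordinates taken relative to the profile of $A$. If $v(0)=0$, then $v(t)=O(\varepsilon)$ as $\varepsilon\to0$, uniformly in $t$ and in $\alpha(0)\in\Delta$.*

*Proof.* Represent $v$ by $r-1$ and the first $n-1$ entries of each $v^k$. In either case the time dependence adds terms of order $\varepsilon$ to the static equations. Therefore

$$\dot\alpha=O(|v|+\varepsilon),\qquad \dot v=-C(\alpha,s)v+O(|v|^2+\varepsilon),$$

where $s=\varepsilon t$, and $-C$ is Hurwitz by Lemma 1.

The solution $Y(\alpha,s)$ of $C^TY+YC=I$ is smooth and positive definite on a compact parameter set. For small $v$,

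$$\frac{d}{dt}\,v^TYv\le-|v|^2+O(|v|^3+\varepsilon|v|).$$

The right side is negative when $|v|$ lies between a large multiple of $\varepsilon$ and a small constant. The claim follows. ∎

Define the *phase* of the path by

$$\Omega(s)=\int_0^s\frac{\sum_i\lambda_i\,x_i'}{\sum_i\lambda_i\,x_i}\,ds'.\tag{5}$$

It does not depend on the healing rates or on the pace at which the path is traversed.

**Theorem 1.** *Consider (2) with $A(t)=\mathcal A(\varepsilon t)$ and $p^k(0)=\alpha^0_kx(0)$, where $\alpha^0\in\Delta$ and $\alpha^0\gg0$.*

*(i) Let $\theta(s)$ be the unique solution of $\sum_k\alpha_k^0e^{\delta_k\theta}=e^{\Omega(s)}$. Uniformly for $s\in[0,1]$,*

$$p^k(s/\varepsilon)=\alpha^0_k\,e^{\delta_k\theta(s)-\Omega(s)}\,x(s)+O(\varepsilon).\tag{6}$$

*(ii) Suppose $\mathcal A$ is $1$-periodic and $\varepsilon$ is sufficiently small. If $\Omega(1)>0$, the fastest virus persists and all others are eradicated. If $\Omega(1)<0$, the slowest virus persists and all others are eradicated.*

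*Proof.* Write $a_k=y^Tp^k$ with $y=\lambda/Z$. Then $y^TL=0$ and $y^Tx=1$, so $(y')^Tx=-y^Tx'=-\Omega'$.

By Lemma 2, the vector $z=\sum_kp^k-x$ is $O(\varepsilon)$, and $p^k/a_k=x+O(\varepsilon)$. Since $(I-P)A-I=-L-\operatorname{diag}(z)A$, we obtain

$$\frac{d}{dt}\log a_k=\delta_k\chi(t)-\varepsilon\Omega'(\varepsilon t)+O(\varepsilon^2),\tag{7}$$

where $\chi=-y^T\Lambda z$ is the same for all $k$.

Set $\Theta=\int_0^{s/\varepsilon}\chi\,dt$. Integrating (7) gives

$$a_k(s/\varepsilon)=\alpha_k^0\exp\big(\delta_k\Theta-\Omega(s)+O(\varepsilon)\big).$$

Because $\sum_ka_k=1+O(\varepsilon)$, it follows that $\log\sum_k\alpha_k^0e^{\delta_k\Theta}=\Omega(s)+O(\varepsilon)$. The left side has derivative at least $\delta_m$ in $\Theta$. Hence $\Theta=\theta(s)+O(\varepsilon)$, which proves (i).

By (7), each cycle changes $\tau_k\log a_k-\tau_l\log a_l$ by

$$(\tau_l-\tau_k)\Omega(1)+O(\varepsilon),$$

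uniformly over all cycles. Take $l=1$ if $\Omega(1)>0$, and $l=m$ if $\Omega(1)<0$. For $k\ne l$ and small $\varepsilon$, the change is negative and bounded away from zero. Since $a_l$ is bounded above, $a_k\to0$. Virus $l$ persists because $\sum_ka_k=1+O(\varepsilon)$. ∎

Note that reversing a cycle changes the sign of $\Omega(1)$. The same snapshots, each visited for the same length of time, then produce a different winner.

Nonzero phases do occur. Using $\partial Z/\partial x_i=\lambda_i(2+\lambda_i)$, the exterior derivative of the form in (5) is

$$Z^{-2}\sum_{i<j}\lambda_i\lambda_j(\lambda_j-\lambda_i)\,dx_i\wedge dx_j .$$

It vanishes exactly at the profiles of regular networks. Moreover, every smooth loop in $(0,1)^n$ is the profile of an admissible loop, namely $\mathcal A=\lambda\lambda^T/Z$. For two agents, Green's theorem shows that every simple loop in $\{x_1<x_2\}$, traversed slowly enough, selects the fastest virus when run counterclockwise and the slowest when run clockwise.

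## IV. Small Oscillations of the Graph

Formula (6) confines the shares to one curve through $\alpha^0$, however many viruses there are. We now consider variations that are small but not slow.

Fix an admissible $A$. An *oscillation* of $A$ is a smooth, symmetric, $T$-periodic matrix function $H(t)$ with mean zero, such that $H_{ij}=0$ whenever $A_{ij}=0$. We study

$$A(t)=A+\eta H(t),\tag{8}$$

which is admissible for small $\eta$.

Put $h(t)=(I-X)H(t)x$. Since $h$ has mean zero and $J_\alpha$ has real spectrum, the linear system

$$\tau_k\dot u^k+Lu^k+\Lambda z=h,\qquad z=\sum_l\alpha_lu^l,\qquad k\in[m],\tag{9}$$

has a unique $T$-periodic solution of mean zero. Its Fourier series shows that this solution depends continuously on $\alpha\in\Delta$. Define

$$g_k(\alpha)=\frac1T\int_0^T\langle u^k+\Lambda z,\,Lu^k\rangle\,dt,\qquad b(\alpha)=\sum_k\alpha_k\delta_k,\qquad \bar g=\frac1b\sum_k\alpha_k\delta_kg_k.\tag{10}$$

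Distinct positive frequencies of $h$ contribute additively to $g_k$.

We use the following case of the persistence theorem for normally attracting invariant manifolds [18], [19]. Let $\Psi_\eta(\alpha,v)$ be a smooth family of local diffeomorphisms. Suppose that $\Psi_0$ fixes $(\alpha,0)$ for all $\alpha$ near $\Delta$, and that its eigenvalues normal to $\{v=0\}$ lie inside the unit circle. Then, for small $\eta$, there is a locally invariant graph $v=\psi(\alpha,\eta)$ over a neighborhood of $\Delta$, with $\psi(\alpha,0)=0$. The function $\psi$ can be taken to have any finite order of smoothness. Its graph attracts every forward orbit that stays sufficiently close to $\Delta\times\{0\}$.

By Lemma 1, this applies to the period map of (4). By Lemma 2, the graph attracts every solution that starts at a parallel equilibrium.

**Lemma 3.** *For the solution starting at $(\alpha,\psi(\alpha,\eta))$, we have $\alpha_k(T)=\alpha_ke^{\ell_k}$, where*

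$$\ell_k=\eta^2T\delta_k\big(g_k(\alpha)-\bar g(\alpha)\big)+O(\eta^3)\quad\text{in }C^1(\Delta).\tag{11}$$

*Proof.* The function $\ell_k=\int_0^T\gamma_k\,dt$ is as smooth in $(\alpha,\eta)$ as $\psi$ is. It therefore suffices to identify its Taylor coefficients in $\eta$ at each $\alpha\gg0$.

Write $p^k(t)=\alpha_k(x+\eta\tilde u^k(t))+O(\eta^2)$ on $[0,T]$. Then $\tilde u$ solves (9), and $v=\eta\Pi_\alpha\tilde u+O(\eta^2)$. Invariance of the graph and $\partial_\alpha\psi=O(\eta)$ give

$$v(T)-v(0)=O\big(\eta\,|\alpha(T)-\alpha|\big).\tag{12}$$

The right side is $O(\eta^2)$, so $\Pi_\alpha\tilde u(T)=\Pi_\alpha\tilde u(0)$. The difference $\tilde u-u$ solves the homogeneous equation, and Lemma 1 now forces it to lie in $N_\alpha$. With $u_\perp=u-\langle x,u\rangle x$, it follows that

$$\sum_kp^k=x+\eta z+O(\eta^2),\qquad p^k/a_k=x+\eta u^k_\perp+O(\eta^2).$$

Let $E=(I-P)A(t)-(I-X)A$. Then $E=\eta E_1+O(\eta^2)$, where $E_1=(I-X)H-\operatorname{diag}(z)A$ has mean zero. From (2),

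$$\tau_k\frac d{dt}\log a_k=\langle x,Ex\rangle+\eta^2\langle x,E_1u^k_\perp\rangle+O(\eta^3).$$

By the symmetry of $A$ and $H$, and then by (9), every vector $w$ satisfies

$$\langle x,E_1w\rangle=\langle h-(I-L)\Lambda z,\,w\rangle=\langle\tau_k\dot u^k+L(u^k+\Lambda z),\,w\rangle .$$

For $w=u^k_\perp$, the term containing $\dot u^k$ is the derivative of a periodic function. Hence

$$\log\frac{a_k(T)}{a_k(0)}=\delta_k(\sigma+\eta^2Tg_k)+O(\eta^3),\qquad \sigma=\int_0^T\langle x,Ex\rangle\,dt=O(\eta^2).$$

In particular $\alpha(T)-\alpha=O(\eta^2)$, so (12) gives $r(T)-r(0)=O(\eta^3)$. Summing the last display with weights $\alpha_k$ yields $\sigma=-\eta^2T\bar g+O(\eta^3)$, and (11) follows. ∎

**Theorem 2.** *Let $A$ be admissible and regular. Let $H$ be an oscillation of $A$ such that $H(t)\mathbf 1$ is not a multiple of $\mathbf 1$ for some $t$. For all sufficiently small $\eta>0$, along every solution of (2) and (8) that starts at a parallel equilibrium of $A$ with $\alpha_1>0$, the fastest virus persists and all others are eradicated.*

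*Proof.* Here $\Lambda=\lambda_0I$ with $\lambda_0>0$. Thus (9) decouples over frequencies and over an orthonormal eigenbasis of $L$. The eigenvalue zero contributes nothing to (10).

Consider an eigenvalue $\mu>0$ and a frequency $\omega>0$. The complex amplitudes satisfy

$$(\mu+i\omega\tau_k)\hat u_k=\hat h-\lambda_0\sum_l\alpha_l\hat u_l=:q.$$

The number $q$ is independent of $k$, and it is nonzero whenever $\hat h\ne0$. Put $\vartheta_k=\arctan(\omega\tau_k/\mu)$, so that

$$0<\vartheta_1<\dots<\vartheta_m<\pi/2,\qquad \hat u_k=(q/\mu)\cos\vartheta_k\,e^{-i\vartheta_k}.$$

The contribution of this mode to $g_k$ is

$$\frac{|q|^2}{2\mu}\Big[\cos^2\vartheta_k+\frac{\lambda_0}2\sum_l\alpha_l\cos\vartheta_l\big(\cos\vartheta_l+\cos(2\vartheta_k-\vartheta_l)\big)\Big].$$

Let $j\ge2$, and suppose $\alpha_l=0$ for all $l>j$. For $l\le j$ we have $|2\vartheta_1-\vartheta_l|<2\vartheta_j-\vartheta_l<\pi$. The bracket is therefore strictly smaller for $k=j$ than for $k=1$. Some such mode has $\hat h\neq0$ by hypothesis, so $g_j(\alpha)<g_1(\alpha)$.

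By compactness, there is $\kappa>0$ such that, for every $j\ge2$,

$$g_j(\alpha)-g_1(\alpha)\le-\kappa\quad\text{whenever}\quad\sum_{l>j}\alpha_l\le\kappa .$$

The solution approaches the invariant graph. By Lemma 3, the change of $\tau_j\log\alpha_j-\tau_1\log\alpha_1$ over a period is

$$\eta^2T(g_j-g_1)+O(\eta^3)+o(1),$$

where the last term tends to zero with time. For small $\eta$ this gives $\alpha_m\to0$. Descending induction on $j$ gives $\alpha_j\to0$ for all $j\ge2$, since viruses that are initially absent remain absent. Finally, $p^1=x+O(\eta)$ for large $t$ by Lemma 2. ∎

## V. Share Control Formulation

We now regard $H$ as an open-loop control. Let $A$ be admissible and irregular, so that

$$c:=L\Lambda x\ne0.$$

For $\nu\in\mathbb C$ and $\xi\in\mathbb C^n$, consider the system

$$(\nu\tau_kI+L)u^k+\Lambda\sum_l\alpha_lu^l=\xi,\qquad k\in[m].\tag{13}$$

Let $D(\alpha,\nu)$ be its determinant. Where $D\ne0$, write the solution as $u^k=U^k(\alpha,\nu)\xi$, and define

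$$K(\alpha,\nu)\xi=\big(\langle c,U^k(\alpha,\nu)\xi\rangle\big)_{k\in[m]}.$$

The entries of $K$ are rational in $(\alpha,\nu)$. By Lemma 1, $D(\alpha,i\omega)\ne0$ for $\alpha\in\Delta$ and real $\omega\neq0$.

The next lemma is the key step. At certain negative values of $\nu$, system (13) responds in a single virus, in inverse proportion to its share. Finitely many real frequencies can reproduce this response to first order.

**Lemma 4.** *There is an open dense set $\Delta^*\subset\Delta$ of positive vectors with the following property. For every $\alpha^*\in\Delta^*$ and $T>0$, there are a finite set $\mathcal F$ of positive integer multiples of $2\pi/T$ and vectors $\xi_{\omega,j}\in\mathbb C^n$ such that*

$$\sum_{\omega\in\mathcal F}K(\alpha,i\omega)\xi_{\omega,j}=\frac{e_j}{\alpha_j}+O(|\alpha-\alpha^*|^2),\qquad j\in[m].\tag{14}$$

*Proof.* The vector $c$ is nonzero and orthogonal to $x$. Hence $L$ has a real eigenvector $\varphi$ with eigenvalue $\mu>0$ and $\langle c,\varphi\rangle=1$. Put $\nu_j=-\mu\delta_j$. For $\nu=\nu_j$ and $\xi=\Lambda\varphi$, system (13) is solved by

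$$u^j=\varphi/\alpha_j,\qquad u^k=0\quad(k\ne j).$$

Thus, for $\alpha\gg0$,

$$K(\alpha,\nu_j)\Lambda\varphi=e_j/\alpha_j\quad\text{whenever }D(\alpha,\nu_j)\ne0.\tag{15}$$

We show that this determinant is generically nonzero. Let $B_k=\nu\tau_kI+L$. These matrices commute, and the matrix determinant lemma gives

$$D(\alpha,\nu)=\det\Big(\prod_kB_k+\sum_l\alpha_l\Big(\prod_{k\ne l}B_k\Big)\Lambda\Big),$$

first when all $B_k$ are invertible and then, by continuity, for all $\nu$. If $\mu_1,\dots,\mu_n$ are the eigenvalues of $L$, the part of degree $n$ in $\alpha$ is

$$\det\Lambda\;\prod_{i=1}^n\Big(\sum_l\alpha_l\prod_{k\ne l}(\nu\tau_k+\mu_i)\Big).$$

Fix a real $\nu\ne0$. For each $i$, the $m$ numbers $\nu\tau_k+\mu_i$ are distinct. If none is zero, the $i$th linear factor has distinct coefficients. If one is zero, that factor has exactly one nonzero coefficient. In neither case does it vanish identically on $\{d:\mathbf 1^Td=0\}$.

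We can therefore choose $d$ in this subspace at which no factor vanishes. Then $D(\alpha+td,\nu)$ has degree $n$ in $t$, so $D(\cdot,\nu)$ is a nonzero polynomial on the affine hull of $\Delta$. Consequently,

$$\Delta^*=\{\alpha\in\Delta:\alpha\gg0,\ D(\alpha,\nu_j)\ne0\text{ for all }j\}$$

is open and dense.

Fix $\alpha^*\in\Delta^*$. Let $\mathcal J(\nu,\xi)$ be the pair consisting of the value and the first derivative of $\alpha\mapsto K(\alpha,\nu)\xi$ at $\alpha^*$. These pairs lie in a finite-dimensional complex vector space.

Suppose a linear functional annihilates $\mathcal J(i\omega,\xi)$ for every $\xi$ and every positive integer multiple $\omega$ of $2\pi/T$. Applied to $\mathcal J(\nu,\xi)$, it gives a rational function of $\nu$ with infinitely many zeros. This function vanishes identically, and in particular at $\nu_j$, which is not a pole.

Hence $\mathcal J(\nu_j,\Lambda\varphi)$ is a finite linear combination of the pairs $\mathcal J(i\omega,\xi)$. Absorbing the coefficients into the vectors $\xi$ and using (15) gives (14). ∎

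**Theorem 3.** *Let $A$ be admissible and irregular, with a non-bipartite graph. For every $\alpha^*$ in the open dense set $\Delta^*$ and every $T>0$, there is a $T$-periodic oscillation $H$ of $A$ with the following property. For all sufficiently small $\eta>0$, system (2) with (8) has a locally exponentially stable $T$-periodic solution satisfying*

$$p^k(t)=\alpha_k^*x+O(\eta),\qquad k\in[m].$$

*Proof.* We first check that every real trigonometric polynomial $h$ of mean zero arises from an oscillation. It suffices that $H\mapsto Hx$ maps the symmetric matrices supported on the graph onto $\mathbb R^n$. If $y^THx=0$ for all such $H$, then $y_i/x_i=-y_j/x_j$ along every edge. Connectedness and an odd cycle force $y=0$, as required.

We now design $h$ so that the vector field

$$F_k(\alpha)=\alpha_k\delta_k\big(g_k(\alpha)-\bar g(\alpha)\big)$$

on $\Delta$ vanishes at $\alpha^*$ and has a Hurwitz derivative there. Write $b^*=b(\alpha^*)$.

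*Step 1: one frequency.* Take

$$h(t)=\operatorname{Re}\big[(i\omega x+b^*\Lambda x+\xi)e^{i\omega t}\big].$$

Substitution in (9) shows that the amplitudes are

$$\hat u^k=\delta_kx+U^k(\alpha,i\omega)\xi',\qquad \xi'=\xi-(b-b^*)\Lambda x .$$

Thus $L\hat u^k=LU^k\xi'$, while $\hat u^k+\Lambda\hat z$ equals $\delta_kx+b\Lambda x$ plus a term linear in $\xi'$. By (10), this frequency contributes

$$\frac b2\operatorname{Re}\big[K(\alpha,i\omega)\xi'\big]+Q_\omega(\alpha;\xi')\tag{16}$$

to $g$. Here $Q_\omega$ is a vector of real quadratic forms in the real and imaginary parts of $\xi'$, smooth in $\alpha$.

*Step 2: a restoring term for $b$.* Define

$$w(\omega)=\operatorname{Re}\big[K(\alpha^*,i\omega)\Lambda x\big].$$

The solution of (13) is $(\nu I+J_\alpha)^{-1}(\delta_k\xi)_k$. Expanding it at $\nu=\infty$ gives

$$w_k(\omega)=\omega^{-2}\Big(\delta_k^2\langle c,c\rangle+\delta_kb^*\langle\Lambda x,L\Lambda^2x\rangle\Big)+O(\omega^{-4}).$$

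We have $\langle c,c\rangle>0$. By (3) with $f_i=\lambda_i$ and $g_i=\lambda_i^2$, we also have $\langle\Lambda x,L\Lambda^2x\rangle\ge0$. Hence $w_1(\omega)>\dots>w_m(\omega)$ for large $\omega$.

Take $\mathcal F$ from Lemma 4. Choose such a large frequency $\omega_0\notin\mathcal F$ among the integer multiples of $2\pi/T$. Then choose $M$ so large that

$$w:=M^2w(\omega_0)+\sum_{\omega\in\mathcal F}w(\omega)\quad\text{satisfies}\quad w_1>\dots>w_m.\tag{17}$$

*Step 3: the control.* Let $\zeta>0$ and $\kappa\in\mathbb R^m$ be parameters. Give $h$ the amplitude $M(i\omega_0x+b^*\Lambda x)$ at frequency $\omega_0$. At each $\omega\in\mathcal F$, give it the amplitude

$$i\omega x+b^*\Lambda x+\zeta\sum_j\kappa_j\xi_{\omega,j}.$$

By (14) and (16),

$$g_k(\alpha^*)=\frac{\zeta b^*}2\Big(\frac{\kappa_k}{\alpha_k^*}+\zeta q_k(\kappa)\Big),$$

where the $q_k$ are quadratic forms. For small $\zeta$, the implicit function theorem gives $\kappa=\alpha^*+O(\zeta)$ for which the expression in parentheses equals one for every $k$. With this choice all $g_k(\alpha^*)$ are equal, so $F(\alpha^*)=0$.

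Put $\pi_k=\alpha_k^*\delta_k$ and $R=\operatorname{diag}(\pi)-\pi\pi^T/b^*$. Since the $g_k(\alpha^*)$ are equal, $F'(\alpha^*)=R\,g'(\alpha^*)$. Differentiating (16) and using (14), we find on $\{d:\mathbf 1^Td=0\}$ that

$$\frac2{b^*}F'(\alpha^*)=-Rw\delta^T-\zeta R\big(\operatorname{diag}(\alpha^*)^{-1}+\tilde w\,\delta^T\big)+O(\zeta^2).\tag{18}$$

The fixed vector $\tilde w$ comes from the terms of the $Q_\omega$ proportional to $\zeta(b-b^*)$. Its value will not matter.

*Step 4: the derivative is Hurwitz.* At $\zeta=0$, operator (18) has rank one. It has the eigenvector $Rw$, with eigenvalue

$$-\delta^TRw=-\frac1{b^*}\sum_{k<l}\pi_k\pi_l(\delta_k-\delta_l)(w_k-w_l),$$

which is negative by (17). Its kernel is the complementary subspace

$$W=\{d:\mathbf 1^Td=\delta^Td=0\}.$$

The other $m-2$ eigenvalues of (18) therefore have the form $\zeta\nu+o(\zeta)$. Here $\nu$ ranges over the eigenvalues of the first-order term, restricted to $W$ and projected onto $W$ along $Rw$. For such a $\nu$, there are a nonzero $d$ in the complexification of $W$ and constants $c_0,c_1$ with

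$$(\nu+\delta_k)d_k=\pi_k(c_0+c_1w_k),\qquad k\in[m].$$

Suppose $\operatorname{Re}\nu\ge0$, and set $t_k=\pi_k/(\nu+\delta_k)$. Then $d_k=t_k(c_0+c_1w_k)$ and $(c_0,c_1)\ne0$. The two equations defining $W$, viewed as equations in $(c_0,c_1)$, must therefore have zero determinant:

$$\sum_{k<l}t_kt_l(\delta_k-\delta_l)(w_k-w_l)=0.$$

If $\nu$ is real, every term is positive. If $\operatorname{Im}\nu>0$, each $t_k$ has argument in $(-\pi/2,0)$, so every term has negative imaginary part. The case $\operatorname{Im}\nu<0$ is conjugate. Each case is a contradiction. Hence $F'(\alpha^*)$ is Hurwitz for small $\zeta>0$. Fix such a $\zeta$, and choose an oscillation $H$ that produces the resulting $h$.

*Step 5: the full system.* By Lemma 3, the period map on the invariant graph is

$$\alpha\mapsto\alpha+\eta^2T\big(F(\alpha)+O(\eta)\big)\quad\text{in }C^1.$$

By the implicit function theorem, it has a fixed point $\alpha^*+O(\eta)$. Its derivative there is $I+\eta^2T(F'(\alpha^*)+O(\eta))$, whose spectral radius is less than one for small $\eta>0$. The multipliers normal to the graph lie inside the unit circle by Lemma 1 and continuity. The corresponding periodic solution is thus locally exponentially stable, and $v=O(\eta)$ along it. ∎

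If small self-arcs may be added, irregularity and non-bipartiteness are no longer needed.

**Corollary 1.** *Let $A$ be any admissible matrix with $n\ge2$. Let $\alpha\in\Delta$, $T>0$, and $\epsilon>0$. There is a smooth, $T$-periodic, admissible $A(t)$ such that $A(t)-A$ is diagonal with norm less than $\epsilon$, and (2) has a locally exponentially stable periodic solution with*

$$p^k(t)\gg0,\qquad \|p^k(t)-\alpha_kx\|<\epsilon\qquad\text{for all }k\text{ and }t.$$

*Such a solution persists in (1) under all sufficiently small changes of the rates $\beta_k$ and $\delta_k$.*

*Proof.* Add a small positive diagonal matrix to $A$ so that the result is irregular. Its graph is non-bipartite, and its endemic profile is close to $x$. Apply Theorem 3 with $\alpha^*$ close to $\alpha$ and $\eta$ small. Since all self-arcs are present, the equation $(I-X)Hx=h$ can be solved with $H$ diagonal. The last claim holds because a fixed point of the period map with all multipliers inside the unit circle persists under small perturbations. ∎

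Note that the perturbed ratios $\beta_k/\delta_k$ may be pairwise distinct. In that case no connected static network has an equilibrium containing even two of the viruses, because their profiles would be positive eigenvectors of $(I-P)A$ with different eigenvalues. All $m$ nevertheless coexist on the oscillating network.

The condition $n\ge2$ cannot be removed. For $n=1$, system (2) conserves $\tau_k\log p^k-\tau_l\log p^l$ for every $A(t)$, so no positive solution is asymptotically stable.

## VI. Conclusion

Viruses that are tied on every snapshot of an undirected network need not be tied when the network moves. Slow cycles with nonzero phase select the fastest or the slowest virus according to their direction. Small oscillations that break the regularity of a regular network select the fastest. On an irregular, non-bipartite network, they can sustain any number of viruses arbitrarily close to any shares.

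Our results concern solutions that start at a parallel equilibrium or near the periodic solution constructed. We have not proved global attraction. Directed networks also remain open, as do irregular bipartite networks when no edge or self-arc may be added.
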